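# From Many Neighborhoods, One Blockbuster: Collaborative Filtering with Normal Tastes and Dispersed Demand

Claude

*Autonomous unpublished manuscript*

This paper asks whether personalization keeps a recommender from creating a market-wide hit. Fleder and Hosanagar showed that a recommender locks in a winner within one segment of consumers. With many overlapping neighborhoods, one might expect many local winners. We show that there may be only one. In our model, each consumer is recommended the product that has sold best among similar consumers and accepts with a fixed probability $r$. Similarity is a fixed Gaussian function of distance on a taste map, and old sales fade exponentially with memory $N$. Fix any neighborhood width and any $r>0$. Suppose that tastes are normal or close enough to normal, that every product has a small enough share without recommendations, and that $N$ is large. Our main result is that, with high probability, one product is recommended to nearly everyone within $N^2$ purchases and keeps this position for a time exponential in $N$. The Gini coefficient moves from $G_0$ to approximately $G_0+r(1-G_0)$. We also give markets in which enlarging the catalog reduces the top product's share without the recommender, but raises it from near zero to near $r$ with the recommender.

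## 1. INTRODUCTION

A best-seller list shows every consumer the same hit. A collaborative filter consults a different group of neighbors for each consumer, so a product that is obscure overall can still be recommended where it has a following. This difference underlies the hope that recommenders, together with very large catalogs, will move demand toward niches (Anderson 2006).

Fleder and Hosanagar (2008, 2009) gave a reason for doubt. Recommendations generate sales, and sales generate recommendations. For two products and one segment of consumers, they proved that this loop produces a lasting winner. For many products and overlapping neighborhoods, they used simulation on a map with normally distributed consumers and found that concentration usually rose. They closed by suggesting that recommenders might weaken, without overturning, the diversifying effect of larger catalogs, and they left the joint effect open.

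How far does a local winner spread? If each neighborhood keeps its own hit, finer personalization divides the recommender's influence among more products, and no product becomes large. If hits can invade adjacent neighborhoods, personalization may offer no protection.

We answer this question in a model that combines the acceptance rule of Fleder and Hosanagar's urn with the taste map of their simulation. The filter uses a fixed Gaussian similarity and a long, exponentially fading memory. Our main result is that when tastes are close to normal and demand without recommendations is sufficiently dispersed, the filter turns into a best-seller list of length one. With high probability, a single product is recommended to almost the whole map. This happens for every neighborhood width and every positive acceptance probability. These parameters determine only how close to normal, how dispersed, and how long a memory is enough. The winner takes roughly a fraction $r$ of the market, although it would have sold almost nothing otherwise.

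Two further results put this in context. For any taste distribution with a positive continuous density, a bounded number of products receive nearly all recommendations most of the time, and the bound does not grow with the catalog. On the other hand, a fixed catalog can remain fully personalized when consumers prefer their nearest product, neighborhoods are narrow, and $r<1/2$. In that setting, adding products is what creates the blockbuster.

Section 2 discusses related research, and Section 3 defines the problem. Section 4 gives the model and main results. Section 5 examines the role of the assumptions, and Section 6 concludes. Proofs are in the appendix.

## 2. PRIOR WORK

Evidence on concentration comes from experiments and simulations. Lee and Hosanagar (2019) find in a field experiment that collaborative filters reduce aggregate sales diversity. Chaney et al. (2018) and Barlacchi et al. (2026) study homogenization and concentration by simulating repeated retraining. Tan et al. (2017) find that greater variety is associated with more concentrated movie rentals.

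Analytical work often has all consumers respond to one sales record. This is true of the urn of Fleder and Hosanagar, the generalized urns of Hill et al. (1980), and the ranking processes of Analytis et al. (2019). Bressan et al. (2016) allow overlapping neighborhoods on an arbitrary network. Their recommender samples a neighbor's past purchase, which makes expected shares evolve linearly, and they study superlinear recommendation by simulation. Bellina et al. (2023) find consensus and polarization phases in a model of collaborative filtering without a taste map. Medepalli (2026) studies the contraction of user embeddings under popularity-biased training.

Our argument draws on ideas from geometry. Repeatedly adopting the locally most common label is the threshold scheme of Merriman et al. (1994), and our potential function is a variant of the energy of Esedoglu and Otto (2015). Casten and Holland (1978) showed that spatial patterns are unstable for scalar reaction-diffusion equations on convex domains. In Gaussian space, translation is an unstable direction. Colding and Minicozzi (2012) use this for surfaces. Heilman and Tarter (2021, Lemma 5.1) prove the corresponding identity for partitions that optimize noise stability, and this is the closest precedent for our Lemma 3.

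Those instability results concern stationary configurations. To show that a random process leaves them, one would usually apply a theorem such as Pemantle's (1990), which needs a smooth drift near the unstable point. Our process is infinite-dimensional, its drift can be discontinuous, and its rest points are unknown. We instead derive an identity that holds at every state, and we combine it with a bound on how often products can overtake one another. To our knowledge, the resulting theorem is the first to prove that overlapping local recommendations merge into a market-wide hit under heterogeneous tastes, with bounds uniform in the number of products.

## 3. PROBLEM DEFINITION

### 3.1 Measure of Sales Diversity

A firm sells $J$ products. For a vector $s$ of market shares, the Gini coefficient is

$$G(s)=\frac1{2J}\sum_{i,j}|s_i-s_j|.$$

We also track the largest share, which distinguishes one large hit from many small ones.

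### 3.2 Problem Statement

Consumers have ideal points $x\in\mathbb R^d$ with distribution $\mu$. After $t$ purchases, the filter would recommend product $L_t(x)$ to a consumer at $x$.

**Definition.** *Reach.* The reach of product $j$ at time $t$ is $R_{t,j}=\mu\{x:L_t(x)=j\}$.

A filter is personalized to the extent that reach is divided among products. We ask how many products retain appreciable reach when the filter learns from sales that it influences.

## 4. ANALYTICAL MODEL

### 4.1 Assumptions and Model

**Assumption 1.** *One consumer arrives per period and buys one product. Ideal points $X_1,X_2,\dots$ are independent draws from $\mu$, which has a positive continuous density.* The product bought in period $t$ is $Y_t$.

**Assumption 2.** *Without recommendations, a consumer at $x$ buys product $j$ with probability $P_j(x)$.* The $P_j$ are arbitrary measurable probabilities summing to one, so they can reflect distance, quality and limited awareness. Write

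$$p_j=\int P_j\,d\mu,\qquad p_{\max}=\max_jp_j,\qquad G_0=G(p).$$

**Assumption 3.** *Each consumer independently accepts the recommendation with probability $r\in(0,1]$, and otherwise chooses according to $P$.* This is the rule in Fleder and Hosanagar's analytical model. Market shares at time $t$, meaning the probabilities for the next purchase, are therefore $s_t=(1-r)p+rR_t$.

**Assumption 4.** *The similarity of consumers at $x$ and $y$ is*

$$K(x,y)=\exp\Big(-\sum_{i=1}^d\frac{(x_i-y_i)^2}{2h_i^2}\Big).$$

Small widths $h=(h_1,\dots,h_d)$ mean fine personalization. As in their urn, similarity is fixed and may have been learned in other product categories. If purchase profiles there are Gaussian curves of a common shape centered at the ideal points, their cosine similarity has this form.

**Assumption 5.** *The filter recommends the product with the highest similarity-weighted recent sales.* For an integer memory $N$ and $\gamma=1/N$, the scores evolve by

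$$S_{t+1,j}(x)=(1-\gamma)S_{t,j}(x)+\gamma K(x,X_{t+1})\mathbf 1\{Y_{t+1}=j\}, \tag{1}$$

and $L_t(x)\in\arg\max_jS_{t,j}(x)$. Ties are broken by a priority order, possibly random, that is set before the consumer arrives.

**Assumption 6.** *The initial scores come from a database $u_0$ of (ideal point, product) pairs. It is a possibly random measure of total weight at most one, independent of later arrivals. Its expected weight in each region of the map is at most the $\mu$-probability of that region.* The database may be empty. It may also have been built by (1) under any earlier recommender, so our results apply starting from any fixed date.

For the main theorem, call $\mu$ **$\varepsilon$-normal** if its density is proportional to $\exp(-|x|^2/2-g(x))$, where $g$ is continuously differentiable and $|\nabla g|\le\varepsilon$. The standard normal map has $g=0$. Any nondegenerate normal distribution with any Gaussian similarity takes this form after an affine change of coordinates.

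### 4.2 Model Results

We first state the results on reach, then illustrate the mechanism, and then turn to sales.

#### 4.2.1 Theoretical results

The first result needs neither normal tastes nor dispersed demand.

**Proposition 1.** *A ceiling on recommended variety. Fix $\mu$, $h$, $r$ and $\eta\in(0,1)$. There are $n_0$ and $N_0$ such that the following holds for every $J$, every $P$ and every $N\ge N_0$. In an expected fraction at least $1-\eta$ of the first $N^2$ periods, some set of at most $n_0$ products has total reach at least $1-\eta$.*

Thus a larger catalog cannot keep increasing the number of products that matter in recommendations. Our main result gives conditions under which that number is one.

**Theorem 1.** *A single blockbuster. Fix $d$, $h$, $r$ and $\eta\in(0,1)$. There are $\varepsilon\in(0,\eta]$, $c_0>0$ and $N_0$, depending only on these quantities, with the following property. Suppose Assumptions 1–6 hold, $\mu$ is $\varepsilon$-normal, $p_{\max}\le\varepsilon$ and $N\ge N_0$. Then*

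$$\Pr\Big(\text{there is a product }j\text{ with }R_{t,j}\ge1-\eta\text{ for all }N^2\le t\le e^{c_0N}\Big)\ge1-\eta .$$

The only condition on the choice model is that it produces no large product by itself. For example, suppose products are added at a dense sequence of locations, as happens almost surely with independent normal draws. Then $p_{\max}\to0$ if consumers choose their nearest product. The same holds for the distance logit $P_j\propto\text{distance}^{-k}$, with $k>0$ and full awareness (Appendix A.6).

#### 4.2.2 Illustrative example

Take one dimension, standard normal tastes and $r=1$. Suppose the database shows everyone to the left of a point $b$ buying one product and everyone to the right buying another. The similarity-weighted neighbors of a consumer at $x$ are normally distributed with mean $x/(1+h^2)$. They are more central than she is, because the center is more crowded. The two scores therefore tie at

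$$x=(1+h^2)b .$$

Whichever product holds the center gains territory, and the new sales let it gain more. An even split is a rest point, but any imbalance grows.

Consumers' own choices can stop this movement. A product with a substantial local following keeps selling after it loses the recommendation, and those sales defend its territory. When demand is dispersed, no product has a following large enough to do so. The example is only intuition; the proof covers arbitrary territories and any number of products.

#### 4.2.3 Net effect on sales concentration

**Corollary 1.** *Size of the concentration effect. On the event in Theorem 1, for all $N^2\le t\le e^{c_0N}$, the winning product has market share at least $r(1-\eta)$, and*

$$\big|G(s_t)-G_0-r(1-G_0)\big|\le5\eta .$$

The recommender closes approximately a fraction $r$ of the gap to complete concentration. The neighborhood width does not appear in this expression.

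The result also gives an exact version of Fleder and Hosanagar's contrast between individual and aggregate diversity. Let $r<1$ and let consumers prefer their nearest product. Without recommendations, each consumer type buys a single product. With them, all but a fraction $2\eta$ of types divide their purchases between two. Individuals become more varied, but the added product is the same for all of them.

## 5. SENSITIVITY ANALYSIS

### 5.1 Catalog Size

The condition on $p_{\max}$ cannot be dropped.

**Proposition 2.** *A fixed catalog can remain personalized. Let tastes be standard normal, let $r<1/2$, and let consumers prefer the nearest of finitely many distinct products. Fix $\eta\in(0,1)$. For every sufficiently small common width $h_1=\dots=h_d$, there is $c_0>0$ such that the following holds for all large $N$. With probability at least $1-\eta$, at every time $N^2\le t\le e^{c_0N}$, at least a fraction $1-\eta$ of consumers are recommended their nearest product.*

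Combining this with Theorem 1 gives the joint effect of recommendations and variety in this setting.

**Corollary 2.** *More variety can create a hit. Let tastes be standard normal, let $r<1/2$, and let consumers prefer their nearest product. Add products along any dense sequence of distinct locations. Without recommendations, the largest share decreases to zero. With recommendations, for every $\eta\in(0,1)$ there are $h$, $J_1<J_2$, $c_0>0$ and $N_0$ such that, for $N\ge N_0$, each statement below holds throughout $N^2\le t\le e^{c_0N}$ with probability at least $1-\eta$.*

| Catalog size | Largest market share |
|---|---|
| $J=J_1$ | at most $2\eta$ |
| any given $J\ge J_2$ | at least $r-\eta$ |

The consumers and the algorithm are the same in both rows. Measured by the largest share, the recommender reverses the effect of a larger catalog.

### 5.2 The Taste Distribution

Some condition on the shape of $\mu$ is also necessary.

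**Proposition 3.** *Separated communities can keep separate hits. Fix $d$, $h$, $r$ and $\eta\in(0,1/2)$. Let $\mu$ be an equal mixture of two normal distributions with identity covariance and sufficiently distant means. There is $c_0>0$ such that, for sufficiently small $p_{\max}$ and large $N$, some initial database has the following property. With probability at least $1-\eta$, two products each have reach at least $1/2-\eta$ for all $t\le e^{c_0N}$.*

### 5.3 Other Assumptions

Our model differs from Fleder and Hosanagar's simulation in three important ways. Acceptance does not fall with distance from the recommended product. Similarity is a fixed kernel rather than an evolving list of nearest neighbors. Old sales fade rather than accumulate with equal weight. The proof uses all three, and we make no claim without them. In particular, acceptance that falls steeply with distance may preserve regional hits.

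The constants have not been optimized and deteriorate as neighborhoods narrow. The theorem describes large markets and does not give numerical predictions for a catalog of fifty products.

## 6. CONCLUSIONS AND FUTURE WORK

This paper examined whether local recommendations lead to local hits. In our model, with near-normal tastes, dispersed demand and a long memory, they lead to one market-wide hit. Overlap lets a winner spread, and the concentration of consumers toward the center keeps rival territories from staying in balance. Strong local followings and gaps between communities can each prevent this outcome.

For firms, a filter that personalizes well on a moderate catalog may stop doing so when the catalog grows. For producers, a product's large share may be due almost entirely to the recommender, even though the recommender consults only similar consumers.

It remains open whether Theorem 1 holds for all strongly log-concave taste distributions, and whether it holds when sales never fade. It would also be useful to know how much popularity discounting is needed to prevent the blockbuster.

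## APPENDIX

The proof of Theorem 1 has four steps. Lemma 1 shows that the database is usually near balance and that new sales cause little overtaking. Lemma 2 shows that little overtaking is possible only with few recommended products, and only with one dominant product if a normalized top score is nearly flat. Lemma 3 shows that normal tastes force this flatness. Lemma 4 shows that dominance persists.

### A.1 Notation

For finite signed measures $\alpha,\beta$ on $\mathbb R^d\times\{1,\dots,J\}$, with components $\alpha_j,\beta_j$, put

$$S^\alpha_j(x)=\int K(x,y)\,\alpha_j(dy),\qquad \langle\alpha,\beta\rangle=\sum_j\int S_j^\alpha\,d\beta_j .$$

Let $V$ have independent $N(0,h_i^{-2})$ coordinates, and let $\phi(x)=(\cos V\!\cdot x,\ \sin V\!\cdot x)$, viewed in $L^2$. Then $K(x,y)$ is the inner product of $\phi(x)$ and $\phi(y)$, with $\|\phi\|=1$ and $\|\partial_i\phi\|=1/h_i$. Hence

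$$\|\alpha\|^2:=\langle\alpha,\alpha\rangle=\sum_j\Big\|\int\phi\,d\alpha_j\Big\|^2$$

is a squared Hilbert norm. The norm is at most the total variation of $\alpha$, and $|S_j^\alpha(x)|\le\|\alpha\|$.

Let $v_{t+1}$ be the unit mass at $(X_{t+1},Y_{t+1})$. The database evolves by

$$u_{t+1}=u_t+\Delta_t,\qquad \Delta_t=\gamma(v_{t+1}-u_t),$$

and $S_{t,j}=S_j^{u_t}$. Let $M_t=\max_jS_{t,j}$ be the top score. Define the distributions of recommended and unprompted purchases by

$$a_{t,j}(dx)=r\mathbf 1\{L_t(x)=j\}\mu(dx),\qquad o_j(dx)=(1-r)P_j(x)\mu(dx).$$

Put $m_t=a_t+o$ and $w_t=m_t-u_t$. Write $E_t$ for expectation given the history through $L_t$. Then $E_tv_{t+1}=m_t$ and $E_t\Delta_t=\gamma w_t$. Also $\|o\|^2\le\sum_jp_j^2\le p_{\max}$.

Overtaking is measured by

$$\zeta_t(x)=M_{t+1}(x)-S_{t+1,L_t(x)}(x)\in[0,\gamma],\qquad D_t=E_t\int\zeta_t\,d\mu .$$

For any $\mu$-integrable function $b$, these definitions give

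$$r\int b\,(M_{t+1}-M_t)\,d\mu=\langle b\,a_t,\Delta_t\rangle+r\int b\,\zeta_t\,d\mu. \tag{A1}$$

The symbols $\bar E$ and $\bar P$ denote expectation and probability with $t$ also drawn uniformly from $\{0,\dots,N^2-1\}$. We often omit the index $t$.

Constants $C,c>0$ may change from line to line and never depend on $J$, $P$, $N$ or $u_0$. An $\varepsilon$-normal density with $\varepsilon\le1$ lies between $ce^{-|x|^2/2-|x|}$ and $Ce^{-|x|^2/2+|x|}$. The constants below are therefore uniform over these densities.

### A.2 Balance and overtaking

**Lemma 1.** *For every $\mu$, $\ \bar E\|w\|^2\le3\gamma$ and $\bar ED\le3\gamma^2/r$.*

*Proof.* Let $\Phi_t=r\int M_t\,d\mu-\frac12\|u_t-o\|^2$. Two nonnegative measures of mass at most one have squared distance at most 2. So $|\Phi_t|\le1$ and $\|\Delta\|^2\le2\gamma^2$. By (A1) with $b=1$,

$$\Phi_{t+1}-\Phi_t=\langle w,\Delta\rangle+r\int\zeta\,d\mu-\tfrac12\|\Delta\|^2 .$$

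The conditional mean of the right side is at least $\gamma\|w\|^2+rD-\gamma^2$. Summing over $N^2=\gamma^{-2}$ periods gives $\gamma\bar E\|w\|^2+r\bar ED\le3\gamma^2$. □

### A.3 The geometry of near-ties

Define

$$I=\sum_{i=1}^d\int\min\Big\{1,\big[(1+h_i^2)\,\partial_iM+x_iM\big]^2\Big\}\,d\mu .$$

The derivatives exist almost everywhere because $M$ is Lipschitz.

**Lemma 2.** *Fix $\eta\in(0,1)$, $Q>0$ and a closed ball $B$ with $\mu(B)\ge1-\eta/2$. There are $n_0$, $N_0$ and $\theta>0$ such that the following holds for $N\ge N_0$. If a state has $D\le Q\gamma^2$ and $\max_jR_j<1-\eta$, then*

*(a) at most $n_0$ products are recommended in $B$, and*

*(b) $I>\theta$.*

*Proof.* **Step 1: a lower bound on $D$.** Let $A_j=\{x\in B:L(x)=j\}$, and let $n$ be the number of nonempty $A_j$. We have $\sum_j\mu(A_j)\ge1/2$ and $\mu(B\setminus A_j)\ge\eta/2$. Put $k_0=\frac12\min_{B\times B}K$, and define the set where $j$ nearly leads:

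$$T_j=\{x\in B\setminus A_j:\ M(x)-S_j(x)\le\gamma k_0\}.$$

With probability $r\mu(A_j)$, the next consumer lies in $A_j$ and accepts. In that case, for $x\in T_j$,

$$\zeta(x)\ge2\gamma k_0-(1-\gamma)(M(x)-S_j(x))\ge\gamma k_0.$$

Therefore

$$D\ge r\gamma k_0\sum_j\mu(A_j)\,\mu(T_j). \tag{A2}$$

For $0<s\le1$ and $\mu(A_j)>0$, define the shell $U_j=\{x\in B\setminus A_j:\operatorname{dist}(x,A_j)<s\}$. We claim that

$$\mu(U_j)\ge c\,s\,\mu(A_j)^{1-1/d}.$$

This is immediate if $\mu(U_j)\ge\eta/4$. Otherwise, the function $F=(1-\operatorname{dist}(\cdot,A_j)/s)_+$ vanishes on a subset of $B$ of probability at least $\eta/4$. It equals one on $A_j$, and $|\nabla F|\le s^{-1}\mathbf 1_{U_j}$ almost everywhere in $B$.

The Sobolev–Poincaré inequality (Evans and Gariepy 1992) states that $\|F-\bar F\|_{L^{d/(d-1)}(B)}\le C\|\nabla F\|_{L^1(B)}$. Here $\bar F$ is the average on $B$, and the left norm is the supremum when $d=1$. Since $F$ vanishes on a set of volume bounded below, the inequality also bounds $|\bar F|$, and hence $\|F\|_{L^{d/(d-1)}(B)}$, by $C\|\nabla F\|_{L^1(B)}$. The density of $\mu$ is bounded above and below on $B$, so the claim follows.

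Combining the claim with (A2) and Jensen's inequality gives

$$U_j\subseteq T_j\text{ for all such }j\quad\Longrightarrow\quad D\ge c\gamma s\sum_j\mu(A_j)^{2-1/d}\ge c\gamma s\,n^{-(1-1/d)}. \tag{A3}$$

**Step 2: proof of (a).** Let $M^*=\max_BM\le1$. If $M^*\le\gamma k_0$, then $T_j=B\setminus A_j$, and (A2) gives $D\ge c\gamma$. This is impossible for large $N$, so $M^*>\gamma k_0$.

Let $q=1-1/(4d)$. For $x,y\in B$ and all $z$, the Gaussian form of $K$ gives $K(x,z)\le CK(y,z)^q$ and $|\nabla_xK(x,z)|\le CK(x,z)^q$. Each $u_j$ has mass at most one, so Hölder's inequality yields

$$S_j(x)\le CS_j(y)^q,\qquad|\nabla S_j(x)|\le CS_j(x)^q .$$

The first inequality gives $\min_BM\ge c(M^*)^{1/q}$. Every product recommended in $B$ has at least this much mass in the database. Hence $n\le C(M^*)^{-1/q}$.

The second inequality shows that $M-S_j$ is Lipschitz on $B$ with constant $C(M^*)^q$, where we may take $C\ge1$. This function vanishes on $A_j$. Thus (A3) applies with $s=\gamma k_0/(C(M^*)^q)\le1$, and

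$$Q\gamma^2\ge D\ge c\gamma^2(M^*)^{(1-1/d)/q-q}.$$

The exponent is negative because $q^2>1-1/d$. So $M^*$ is bounded below by a positive constant, and $n$ is bounded above by some $n_0$.

**Step 3: proof of (b).** Put

$$W(x)=\exp\sum_i\frac{x_i^2}{2(1+h_i^2)},\qquad f_j=WS_j,\qquad f=WM.$$

Let $B'$ be $B$ with its radius increased by one. The $f_j$ have uniformly bounded first and second derivatives on $B'$. The bracket in the definition of $I$ equals $(1+h_i^2)\partial_if/W$ and is bounded on $B'$. Hence $\int_{B'}|\nabla f|^2\le CI$.

By Poincaré's inequality, $f$ is within $C\sqrt I$ of a constant in $L^2(B')$. Since $f$ is uniformly Lipschitz, its oscillation on $B'$ is at most $CI^{1/(d+2)}$. Given $\tau\in(0,1)$, we can therefore choose $\theta$ so that $I\le\theta$ makes this oscillation at most $\tau^2$.

Suppose $I\le\theta$. For $x\in A_j$ and any unit vector $z$,

$$f_j(x+\tau z)\le f(x+\tau z)\le f_j(x)+\tau^2.$$

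Taylor's theorem then gives $|\nabla f_j(x)|\le C\tau$.

Now take $y\in U_j$, let $l=L(y)$, and choose $x\in A_j$ with $|x-y|<s$. Using $W\ge1$ and $f_l(x)\le f_j(x)$,

$$M(y)-S_j(y)\le[f_l(y)-f_l(x)]+[f_j(x)-f_j(y)]\le C(\tau s+s^2).$$

The last step expands $f_l$ at $y$ and $f_j$ at $x$.

Set $s=H\gamma$. First choose $H$ so that $cH/n_0>Q$, with $c$ from (A3). Next choose $\tau$ so that $C\tau H\le k_0/2$. Finally take $N$ so large that $s\le1$ and $CH^2\gamma\le k_0/2$. Then $U_j\subseteq T_j$ for every $j$, and (A3) gives $D>Q\gamma^2$, a contradiction. □

**Proof of Proposition 1.** Take $Q=3/(r\eta)$. By Lemma 1, $\bar P(D>Q\gamma^2)\le\eta$. When $D\le Q\gamma^2$, either one product has reach at least $1-\eta$, or Lemma 2(a) shows that at most $n_0$ products cover $B$. □

### A.4 Normal tastes force flatness

The idea is to find a statistic $Z$ whose drift points away from zero, up to small errors. Lemma 1 nevertheless keeps $Z$ near zero. Its random increments must therefore be small, and their size controls $I$.

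**Lemma 3.** *Suppose $\mu$ is $\varepsilon$-normal and $p_{\max}\le\varepsilon\le1$. With $\omega=\sqrt\varepsilon+\gamma^{1/4}$, we have $\bar EI\le C\omega^{1/4}$.*

*Proof.* Fix a coordinate $i$. Write $\partial=\partial_i$, $\kappa=h_i^2$ and $\lambda=\kappa(2+\kappa)$. Let $x\alpha$ denote the measure $\alpha$ multiplied by the $i$th coordinate. Define

$$\Lambda(\alpha,\beta)=(1+\kappa)\langle x\alpha,\beta\rangle-\langle\alpha,x\beta\rangle,\qquad Z_t=\Lambda(u_t,w_t).$$

Expanding the definition gives

$$\lambda\langle x\alpha,\beta\rangle=\Lambda(\beta,\alpha)+(1+\kappa)\Lambda(\alpha,\beta). \tag{A4}$$

**Step 1: bounds.** Put $[\alpha]^2=\sum_j\big(\int(|x_i|+h_i)\,d|\alpha_j|\big)^2$. Clearly $|\langle x\alpha,\beta\rangle|\le[\alpha]\,\|\beta\|$. Moreover,

$$x_iK(x,y)=y_iK(x,y)+\kappa\,\partial_{y_i}K(x,y)$$

is the inner product of $\phi(x)$ with $y_i\phi(y)+\kappa\,\partial\phi(y)$, a vector of norm at most $|y_i|+h_i$. Therefore

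$$|\langle\alpha,x\beta\rangle|\le[\alpha]\,\|\beta\|,\qquad|\Lambda(\alpha,\beta)|+|\Lambda(\beta,\alpha)|\le C[\alpha]\,\|\beta\|. \tag{A5}$$

Let $\rho_t=1+\int|x|^2du_t$. The bound on expected weights in Assumption 6 is preserved by the update, so $E\rho_t^2\le C$ for all $t$. We have $[u]\le C\rho$ and $[xw]\le C\rho$. By Cauchy–Schwarz,

$$[o]^2\le\sum_jp_j\int(|x_i|+h_i)^2P_j\,d\mu\le C\varepsilon.$$

Applying (A5), with $\alpha=xw$ and $\beta=w$ for the second bound, gives

$$|Z|\le C\rho\|w\|,\qquad\|xw\|^2\le C\rho\|w\|,\qquad \bar E(\rho\|w\|)\le C\sqrt\gamma . \tag{A6}$$

The last bound uses Lemma 1.

**Step 2: an exact identity.** Differentiating the kernel gives $\kappa\,\partial S_j=S_j^{xu}-x_iS_j$. Almost everywhere on $\{M=S_j\}$ we have $\partial M=\partial S_j$. Hence

$$\kappa r\int\partial M\,d\mu=\langle a,xu\rangle-\langle xa,u\rangle.$$

Integration by parts gives $\int\partial M\,d\mu=\int(x_i+\partial g)M\,d\mu$, and $r\int x_iM\,d\mu=\langle xa,u\rangle$. Combining these facts and then using (A4),

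$$\Lambda(a,u)=-\kappa r\int(\partial g)M\,d\mu,\qquad\Lambda(u,a)=r\int bM\,d\mu, \tag{A7}$$

where $b=\lambda x_i+\kappa(1+\kappa)\partial g$. Consequently, at every state,

$$Z=r\int bM\,d\mu+\Lambda(u,o)-\Lambda(u,u).$$

The discontinuous recommendation rule now enters only through the top score. By (A1),

$$Z_{t+1}-Z_t=\langle ba,\Delta\rangle+\Lambda(\Delta,o)-\Lambda(u,\Delta)-\Lambda(\Delta,u)+\iota,$$

where $\iota=r\int b\zeta\,d\mu-\Lambda(\Delta,\Delta)$. In the term $\lambda\langle xa,\Delta\rangle$, substitute $a=w+u-o$, and apply (A4) to the parts containing $u$ and $o$. This yields

$$Z_{t+1}-Z_t=\kappa\Lambda(u,\Delta)+\ell(\Delta)+\iota, \tag{A8}$$

where $\ell$ is the linear functional

$$\ell(\beta)=\lambda\langle xw,\beta\rangle-(1+\kappa)\Lambda(o,\beta)+\kappa(1+\kappa)\langle(\partial g)a,\beta\rangle .$$

**Step 3: errors and noise.** By Step 1, $|\ell(\beta)|\le\sigma\|\beta\|$, where $\sigma=C(\sqrt\varepsilon+\sqrt{\rho\|w\|})$ satisfies $\bar E\sigma^2\le C\omega^2$. Lemma 1 then gives $\bar E|\ell(w)|\le C\omega\sqrt\gamma$.

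Since $0\le\zeta\le\gamma$, Hölder's inequality gives

$$\Big|\int b\zeta\,d\mu\Big|\le C\gamma^{1/4}\Big(\int\zeta\,d\mu\Big)^{3/4}.$$

Also $|\Lambda(\Delta,\Delta)|\le C\gamma^2(|X_{t+1}|+\rho)$. By Lemma 1 and Jensen's inequality, $\bar E|\iota|\le C\gamma^{7/4}$.

Write $\Delta=\gamma w+\gamma(v-m)$ with $v=v_{t+1}$. Then (A8) becomes

$$Z_{t+1}=(1+\gamma\kappa)Z_t+\gamma\xi+e,\qquad\bar E|e|\le C\omega\gamma^{3/2}, \tag{A9}$$

where $e=\gamma\ell(w)+\iota$, and where $\xi=\kappa\Lambda(u,v-m)+\ell(v-m)$ satisfies $E_t\xi=0$.

To identify the noise, put $\psi_j=(1+\kappa)\partial S_j+x_iS_j$. The formula for $\partial S_j$ gives $\Lambda(u,v)=\kappa\psi_{Y_{t+1}}(X_{t+1})$. Since $m=u+w$ and $u=a+o-w$,

$$\Lambda(u,m)=\Lambda(u,w)+\Lambda(a,u)+\Lambda(o,u)-\Lambda(w,u).$$

By (A5) and (A7), this is at most $C(\sqrt\varepsilon+\rho\|w\|)$ in absolute value. Together with $|\ell(v-m)|\le2\sigma$, this shows

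$$\bar E\,\big|\xi-\kappa^2\psi_{Y_{t+1}}(X_{t+1})\big|\le C\omega. \tag{A10}$$

**Step 4: the noise must be small.** Let $F(z)=\sqrt{\gamma+z^2}$. This function is convex, 1-Lipschitz and increasing in $|z|$. If $H\ge1$ and $|z|\le H\sqrt\gamma$, then $F''\ge cH^{-3}\gamma^{-1/2}$ on $[z-\gamma,z+\gamma]$. Hence, for all $z$ and $\xi$,

$$F(z+\gamma\xi)\ge F(z)+\gamma\xi F'(z)+cH^{-3}\gamma^{3/2}\min(1,\xi^2)\,\mathbf 1\{|z|\le H\sqrt\gamma\}.$$

Apply this to (A9) with $z=(1+\gamma\kappa)Z_t$, for which $F(z)\ge F(Z_t)$. The term linear in $\xi$ has mean zero. The increments of $F(Z_t)$ telescope, and $EF(Z_{N^2})\le C$. Therefore

$$cH^{-3}\gamma^{3/2}\,\bar E\big[\min(1,\xi^2)\mathbf 1\{|z|\le H\sqrt\gamma\}\big]\le C\gamma^2+C\omega\gamma^{3/2}.$$

By (A6) and Markov's inequality, $\bar P(|z|>H\sqrt\gamma)\le C/H$. So

$$\bar E\min(1,\xi^2)\le C(H^3\omega+1/H).$$

Taking $H=(2/\omega)^{1/4}$ makes the right side at most $C\omega^{1/4}$.

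The function $y\mapsto\min(1,y^2)$ is Lipschitz, so (A10) gives the same bound, with a new constant, for $\bar E\min\{1,\psi_{Y_{t+1}}(X_{t+1})^2\}$. With probability $r$, independently of her location, the consumer accepts, and then $Y_{t+1}=L_t(X_{t+1})$. Finally, $\psi_{L(x)}(x)=(1+\kappa)\partial M+x_iM$ almost everywhere. This bounds the $i$th term of $I$. Summing over $i$ completes the proof. □

### A.5 Persistence and the main theorem

Let

$$\mathcal E_t=\sum_{s<t}\gamma(1-\gamma)^{t-1-s}(v_{s+1}-m_s).$$

Iterating the database update gives, for $t\ge\tau$,

$$u_t=(1-\gamma)^{t-\tau}u_\tau+\sum_{s=\tau}^{t-1}\gamma(1-\gamma)^{t-1-s}m_s+\mathcal E_t-(1-\gamma)^{t-\tau}\mathcal E_\tau. \tag{A11}$$

We use the following inequality (Pinelis 1994, Theorem 3.5). If martingale differences in a separable Hilbert space have norms at most $b_1,b_2,\dots$, their sum has norm at least $y$ with probability at most $2\exp(-y^2/(2\sum b_s^2))$. For $\mathcal E_t$ we may take $\sum b_s^2\le4\gamma$. A union bound with $c_0=y^2/16$ gives

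$$\Pr\big(\|\mathcal E_t\|\le y\text{ for all }t\le e^{c_0N}\big)\ge1-2e^{-c_0N}. \tag{A12}$$

**Lemma 4.** *Let $\nu$ be a measure and $\delta>0$. Suppose every state with $\|u-\nu\|\le\delta$ has $\|m-\nu\|\le\delta/2$. On the event in (A12) with $y=\delta/4$, if $\|u_\tau-\nu\|\le\delta/2$, then $\|u_t-\nu\|\le\delta$ for all $\tau\le t\le e^{c_0N}$.*

*Proof.* Use induction on $t$ in (A11). The first two terms form a convex combination of points within $\delta/2$ of $\nu$. The last two have combined norm at most $\delta/2$. □

**Proof of Theorem 1.** Let $k(x)=\int K(x,z)\,\mu(dz)$. Complete the square, and restrict the integral to the unit ball around the point with coordinates $x_i/(1+h_i^2)$. For $\varepsilon\le1$ this gives

$$k(x)\ge c\exp\Big(-\sum_i\frac{x_i^2}{2(1+h_i^2)}-|x|\Big).$$

With $q=1+\frac12\min_ih_i^2>1$, it follows that $\int k^{-q}d\mu\le C$. By Markov's inequality,

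$$\mu\{k\le y\}\le Cy^q. \tag{A13}$$

Let $\nu_j$ be the measure whose $j$th component is $r\mu$ and whose other components are zero. If $\|u-\nu_j\|\le\delta$, then $S_j\ge rk-\delta$ and every other score is at most $\delta$. Product $j$ is then recommended wherever $rk>2\delta$, so $1-R_j\le C\delta^q$.

Since $q>1$, we can fix $\delta\in(0,1)$ with $C\delta^q\le\min(\eta,\delta/8)$. Require $\varepsilon\le\min(\eta,\delta^2/16)$. In every state,

$$\|m-\nu_j\|\le\|o\|+2(1-R_j)\le\delta/4+2(1-R_j). \tag{A14}$$

So each $\nu_j$ satisfies the hypothesis of Lemma 4.

It remains to show that the database comes within $\delta/2$ of some $\nu_j$. Apply Lemma 2 with $\delta/16$ in place of $\eta$ and with $Q=18/(r\eta)$, obtaining $\theta$. By Lemmas 1 and 3, for sufficiently small $\varepsilon$ and large $N$, each of the events

$$D>Q\gamma^2,\qquad I>\theta,\qquad\|w\|>\delta/8$$

has $\bar P$-probability at most $\eta/6$. Hence there is a time $\tau<N^2$ at which, with probability at least $1-\eta/2$, none of them occurs.

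In that case Lemma 2(b) forces $R_{\tau,j}\ge1-\delta/16$ for some $j$. By (A14),

$$\|u_\tau-\nu_j\|\le\|w_\tau\|+\|m_\tau-\nu_j\|\le\delta/8+\delta/4+\delta/8=\delta/2.$$

For large $N$, the event in (A12) with $y=\delta/4$ has probability at least $1-\eta/2$. On the intersection of the two events, Lemma 4 gives $\|u_t-\nu_j\|\le\delta$, and hence $R_{t,j}\ge1-\eta$, for all $\tau\le t\le e^{c_0N}$. □

### A.6 Remaining results

**Proof of Corollary 1.** The share bound follows from $s_t=(1-r)p+rR_t$. Let $s^*=(1-r)p+r\mathbf e_j$, where $\mathbf e_j$ is the unit vector of the winner. The function $G$ is a seminorm bounded by the $\ell^1$ norm. Hence $|G(s_t)-G(s^*)|\le2\eta$ and $G(s^*)\le(1-r)G_0+r$.

For $l\ne j$ we have $|s_j^*-s_l^*|\ge r+(1-r)|p_j-p_l|-2\varepsilon$. Summing over pairs gives

$$G(s^*)\ge(1-r)G_0+r-2\varepsilon-1/J.$$

Since $1/J\le p_{\max}\le\varepsilon\le\eta$, the result follows. □

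**Proof of Proposition 2.** Let $j(x)$ be the nearest product to $x$, let $k_j(x)=\int K(x,z)P_j(z)\,\mu(dz)$, and put

$$b(x)=2(1-r)k_{j(x)}(x)-k(x)\le1.$$

The scores of any $m_s$ sum to $k$, and its $j$th score is at least $(1-r)k_j$. So under $m_s$, the score of $j(x)$ at $x$ exceeds every other score by at least $b(x)$.

As the width tends to zero, $k_{j(x)}(x)/k(x)\to1$ for almost every $x$. Since $r<1/2$, we have $\mu\{b>0\}>1-\eta$ for all sufficiently small widths. Fix such a width, and choose $y>0$ with $\mu\{b>4y\}\ge1-\eta$.

Apply (A11) with $\tau=0$. On the event in (A12), for $N^2\le t\le e^{c_0N}$, the lead of $j(x)$ under $u_t$ is at least $b(x)-2e^{-N}-2y$. For large $N$ this is positive on $\{b>4y\}$. □

**Dense catalogs.** Fix a ball $B$ and $s>0$. Let $\varrho_J$ be the largest distance from a point of $B$ to its nearest product. Along a dense sequence of locations, $\varrho_J\to0$. A consumer in $B$ at distance at least $s$ from product $j$ never has $j$ as her nearest product once $\varrho_J<s$. Under the distance logit with exponent $k$, she chooses it with probability at most $(\varrho_J/s)^k$. In both cases, for a bounded taste density, $\limsup_Jp_{\max}\le\mu(B^c)+Cs^d$. Letting $B$ grow and $s\to0$ gives $p_{\max}\to0$.

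**Proof of Corollary 2.** Adding a product can only shrink the existing products' shares, but the new product could be larger than all of them. Thus "decreases to zero" in the statement is to be read as convergence, which was just shown, and not as a decrease at every step.

Choose $J_1$ with $p_{\max}\le\eta$, and choose the width by Proposition 2. On the event in that proposition, $R_{t,j}\le p_j+\eta$, so every share is at most $2\eta$. For this width, take $\varepsilon$ from Theorem 1, and choose $J_2>J_1$ so that $p_{\max}\le\varepsilon$ for all $J\ge J_2$. Corollary 1 gives a share of at least $r-\eta$. Use the smaller of the two values of $c_0$ and the larger of the two thresholds for $N$. □

**Proof of Proposition 3.** Write $\mu=(\mu_1+\mu_2)/2$ and $k^{(i)}(x)=\int K(x,z)\,\mu_i(dz)$. Let $\nu$ have components $r\mu_1/2$ and $r\mu_2/2$ on products 1 and 2, and zero elsewhere. Take $u_0=\nu$, which satisfies Assumption 6.

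If $\|u-\nu\|\le\delta$, product 1 is recommended wherever $k^{(1)}>6\delta/r$ and $k^{(2)}\le2\delta/r$. By (A13), the first condition fails with $\mu_1$-probability at most $C\delta^q$. For fixed $\delta$, the probability that the second fails tends to zero as the means separate. The same holds with the two products exchanged.

Choose $\delta$ small and then the separation large, so that each community receives its own product except with probability at most $\min(\eta,\delta/8)$. If $p_{\max}\le\delta^2/16$, then $\|m-\nu\|\le\delta/4+\delta/4$. Lemma 4 with $\tau=0$ and (A12) complete the proof. □
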